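\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\xs}{x^{*,\epsilon}}
\newcommand{\ws}{w^{*,\epsilon}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{\bf A Short Convergence Proof for a Distributed and Anytime\\
  Network Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
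\maketitle

\begin{abstract}
  This paper revisits the convergence theorem of Mestres and Cort\'es
  for their distributed and anytime optimization algorithm. We derive
  both parts of the theorem from one scalar inequality, which also gives
  exact convergence on unbounded feasible sets. Like the original proof,
  ours needs the algorithm to be defined in a neighborhood of the
  trajectories of its auxiliary variables. An example shows that both
  parts are false without this requirement.
\end{abstract}

\section{Introduction}

When an optimization algorithm drives a physical network, its state should
be feasible whenever it is read, and each agent should be able to update
it by talking only to its neighbors. Mestres and Cort\'es~\cite{MC} meet
both requirements for separable convex programs with an algorithm called
SP-SGF. It is a cascade: saddle-point dynamics with timescale $\tau$
divide the constraints among the agents, and each agent runs a safe
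gradient flow subject to its current share. Their main
result~\cite[Theorem~5.3]{MC} has two parts. For small $\tau$,
trajectories enter any prescribed neighborhood of a regularized optimizer
within a uniform time and stay there. If the feasible set is bounded, they
converge for every $\tau$. We are interested in a simple explanation of
these facts.

\subsubsection*{Literature Review}

The only proof of the theorem that we know of is the one in~\cite{MC},
which treats the two parts separately. The first combines a singular
perturbation theorem for differential inclusions~\cite{Wa} with stability
theorems for the safe gradient flow~\cite{AC} and for saddle-point
dynamics~\cite{CMLC}. The second estimates the local constraint violations
and the multipliers of the agents' quadratic programs along the
trajectory. Both draw on a Lipschitz regularity statement for these
programs. Later distributed anytime methods such as~\cite{TLJD,YP} use
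different dynamics.

Our ingredients have precedents for problems with fixed constraints.
Comparing the velocity with the direction that points to the optimizer is
a device from the work of Muehlebach, Jordan and
coauthors~\cite{MJ1,MJ2,ZHM}. In particular, \cite[Theorem~1]{MJ2} shows
that the Lagrangian gap decays along a discretization of the flow when the
gain does not exceed the strong convexity modulus. Adding a squared
distance to the gap is familiar from the continuous gradient projection
method~\cite{An,Bo}, and Gao and Mart\'{\i}nez~\cite{GM} use a
second-order analogue of our Lyapunov function for an accelerated safe
gradient flow. The energy estimate for saddle-point dynamics is
classical~\cite{AHU,CMC}, as is the continuity of strictly feasible
quadratic programs, cf.~\cite{MAC}. Our treatment of the cascade is in the
spirit of the converging-input converging-state principle~\cite{So}.

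\subsubsection*{Statement of Contributions}

We combine these ingredients into one argument for the whole theorem.
First, the squared error of the signal produced by the saddle-point
dynamics has integral $O(\tau)$. Second, when this error is zero, an
explicit smooth function decays exponentially along the safe gradient
flow. Compactness joins the two facts into
inequality~\eqref{eq:main}, from which both parts can be read off. The
proof uses no singular perturbation theory, no stability theorem for
either subsystem, and neither the multipliers nor the Lipschitz continuity
of the quadratic programs. It invokes no result of~\cite{MC}. It also
shows that convergence for small $\tau$ is exact even if the feasible set
is unbounded. Finally, we show that the feasibility assumption
of~\cite{MC} must be understood to hold on a neighborhood, which is how
the original proof uses it.

\section{Preliminaries}\label{sec:prelims}

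Here we collect the standard facts on which the proof
relies.\footnote{We write $\norm{\cdot}$ for the Euclidean norm, $G'$ for
  the Jacobian of $G$, and $a_+=\max\{a,0\}$. For $b\geq0$, the symbol
  $[a]^+_b$ equals $a$ if $b>0$ and $a_+$ if $b=0$. This operation and all
  inequalities act on vectors componentwise. Solutions of differential
  equations are locally absolutely continuous and satisfy the equation
  almost everywhere.}

\subsubsection*{Projections}
If $s$ minimizes $\norm{\xi+a}$ over all $\xi$ in a closed convex set $K$,
then
\begin{equation}\label{eq:proj}
  (s+a)^T(s-\xi)\leq0\qquad\text{for all }\xi\in K.
\end{equation}

\subsubsection*{Projected Saddle-Point Dynamics}
Consider a convex program in the variable $u$, with affine equality
constraints and optimizer $u^*$. Let $\Lc(u,\nu)$ be its Lagrangian, where
$\nu=(\lambda,\mu)$ and $\lambda\geq0$ multiplies the inequalities. Call a
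feasible point \emph{strict} if it satisfies all inequalities strictly. If
a strict point exists, then by~\cite[Theorems~28.2 and~28.3]{Ro} there is
a multiplier $\nu^*$ satisfying complementary slackness and
\begin{equation}\label{eq:saddle}
  \Lc(u^*,\nu)\leq\Lc(u^*,\nu^*)\leq\Lc(u,\nu^*)
  \qquad\text{for all $u$, $\lambda\geq0$ and $\mu$}.
\end{equation}
The projected saddle-point dynamics with timescale $\tau>0$ are
\begin{equation}\label{eq:sp}
  \tau\dot u=-\nabla_u\Lc,\qquad
  \tau\dot\lambda=[\nabla_\lambda\Lc]^+_\lambda,\qquad
  \tau\dot\mu=\nabla_\mu\Lc .
\end{equation}
This is a projected dynamical system on the polyhedron $\{\lambda\geq0\}$.
When the field being projected is Lipschitz, such a system has a unique
solution on $[0,\infty)$ from each initial
condition~\cite[Theorem~2.5]{NZ}. For a locally Lipschitz field,
truncation gives unique solutions that can be continued as long as they
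stay bounded.

\section{Problem Statement}\label{sec:problem}

We work in the setting of~\cite{MC}. Agents $1,\dots,N$ communicate over a
connected undirected graph, and $\Nc_i$ is the set of neighbors of
agent~$i$. With $x=(x_1,\dots,x_N)\in\real^{nN}$, they seek to minimize
$f(x)=\sum_if_i(x_i)$ over the nonempty set
\[
  \Fc=\Big\{x \;:\; g^k(x):=\sum_i g_i^k(x_i)\leq0\ \ (1\leq k\leq p),\quad
  h^l(x):=\sum_i h_i^l(x_i)=0\ \ (1\leq l\leq q)\Big\}.
\]
The $f_i$ are strongly convex with modulus $m>0$, the $g_i^k$ are convex,
the $h_i^l$ are affine, and all have locally Lipschitz gradients.

\begin{assumption}[Constraint qualification]\label{as:licq}
  At every $x$, the gradients of all the $h^l$ and of those $g^k$ that
  vanish at $x$ are linearly independent.
\end{assumption}

We use only the following consequence: for each $x\in\Fc$ there is a
vector $d$ with
\begin{equation}\label{eq:d}
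  \nabla h^l(x)^Td=0\ \text{ for all }l,\qquad
  \nabla g^k(x)^Td<0\ \text{ whenever }g^k(x)=0 .
\end{equation}
Our goal is to prove that the algorithm recalled next converges from
initial conditions in~$\Fc$.

\section{The Algorithm and its Well-Posedness}\label{sec:algorithm}

This section describes SP-SGF in stacked notation, estimates its first
stage, and shows that its second stage is continuous.

\subsection{Regularized problem with constraint mismatch variables}

Let $G(x)$ and $H(x)$ be the vectors with entries $g_i^k(x_i)$ and
$h_i^l(x_i)$. The Jacobian of $H$ is a constant matrix
$A=\operatorname{diag}(A_1,\dots,A_N)$. The mismatch variables are
$w=(y,z)\in\real^{Np}\times\real^{Nq}$. The graph Laplacian acts on them
by $(Ly)_i^k=\sum_{j\in\Nc_i}(y_i^k-y_j^k)$, and likewise for $z$. For a
fixed $\epsilon>0$, the regularized problem is
\begin{equation}\label{eq:reg}
  \min_{x,w}\ f(x)+\frac\epsilon2\norm{w}^2
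  \qquad\text{s.t.}\quad G(x)+Ly\leq0,\quad H(x)+Lz=0 .
\end{equation}
This problem has a strict point. Indeed, a short step along the vector
in~\eqref{eq:d} gives $x\in\Fc$ with all $g^k(x)<0$. The range of the
Laplacian consists of the vectors with zero sum, so we can choose $w$ with
$g_i^k(x_i)+(Ly)_i^k=g^k(x)/N$ and $H(x)+Lz=0$. Hence the unique optimizer
$u^*=(\xs,\ws)$ of~\eqref{eq:reg} has a multiplier
$\nu^*=(\lambda^*,\mu^*)$ satisfying~\eqref{eq:saddle} for
\[
  \Lc(u,\nu)=f(v)+\frac\epsilon2\norm{w}^2
  +\lambda^T(G(v)+Ly)+\mu^T(H(v)+Lz),\qquad u=(v,w).
\]

\subsection{The cascade}

Given a gain $\alpha>0$, define
\begin{align*}
  K(x,w)&=\{\xi \;:\; G'(x)\xi\leq-\alpha(G(x)+Ly),\ \
          A\xi=-\alpha(H(x)+Lz)\},\\
  S_\alpha(x,w)&=\operatorname*{arg\,min}_{\xi\in K(x,w)}
                 \norm{\xi+\nabla f(x)} .
\end{align*}
The set $K(x,w)$ is a product of one polyhedron per agent, so $S_\alpha$
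stacks the solutions of the agents' quadratic programs. SP-SGF consists of
the dynamics~\eqref{eq:sp} for $(v,w,\lambda,\mu)$, followed by the safe
gradient flow
\begin{equation}\label{eq:sgf}
  \dot x=S_\alpha(x,w).
\end{equation}
As in~\cite{MC}, the initial condition of~\eqref{eq:sp} ranges over a
fixed compact set $\Qc\subset\{\lambda\geq0\}$.

\begin{lemma}[Integral bound on the mismatch error]\label{lem:energy}
  The solutions of~\eqref{eq:sp} from $\Qc$ exist for all $t\geq0$ and are
  uniformly bounded. There is $B>0$, independent of $\tau$, such that all
  of them satisfy
  \[
    \int_0^\infty\norm{w(t)-\ws}^2\,dt\leq B\tau .
  \]
\end{lemma}
\begin{proof}
  Let $E=\frac12\norm{u-u^*}^2+\frac12\norm{\nu-\nu^*}^2$. Since
  $\lambda^*\geq0$, we have
  $(\lambda-\lambda^*)^T[a]^+_\lambda\leq(\lambda-\lambda^*)^Ta$ for every
  $a$. Moreover, $\Lc$ is affine in $\nu$, and
  $\Lc-\frac\epsilon2\norm{w}^2$ is convex in $u$. Therefore
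  \begin{align*}
    \tau\dot E
    &\leq\nabla_u\Lc(u,\nu)^T(u^*-u)+\nabla_\nu\Lc(u,\nu)^T(\nu-\nu^*)\\
    &\leq\Lc(u^*,\nu)-\Lc(u,\nu^*)-\frac\epsilon2\norm{w-\ws}^2
      \leq-\frac\epsilon2\norm{w-\ws}^2,
  \end{align*}
  where the last step is~\eqref{eq:saddle}. Thus $E$ does not increase,
  and integration gives the bound for any
  $B>\frac2\epsilon\max_{\Qc}E$.
\end{proof}

Let $\Wc$ be the closure of the set of all values $w(t)$ taken by these
solutions. It is compact, and it does not depend on $\tau$, which only
rescales time.

\begin{assumption}[Feasibility of the quadratic programs]\label{as:feas}
  For each $x\in\Fc$, the set $K(x,w)$ is nonempty for all $w$ in some
  neighborhood of $\Wc$.
\end{assumption}

\begin{remark}[Relation to the original assumption]\label{rem:feas}
  Assumption~2 of~\cite{MC} asks for feasibility when $x\in\Fc$ and $w$
  lies in an unspecified compact set
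  $\bar{\mathcal Y}\times\bar{\mathcal Z}\supseteq\Wc$. This implies
  Assumption~\ref{as:feas} if that set encloses $\Wc$ with any margin at
  all. The sufficient condition in~\cite[Lemma~4.5]{MC} implies it too.
  Furthermore, both halves of the original proof rest
  on~\cite[Proposition~4.6]{MC}, whose first item says that SP-SGF is
  defined on an open neighborhood of these sets. Hence
  Assumption~\ref{as:feas} holds in every case to which that proof
  applies. If no margin is required, then that proposition and both parts
  of the theorem are false, cf. Example~\ref{ex:margin}.
\end{remark}

\begin{lemma}[Continuity of $S_\alpha$]\label{lem:cont}
  Under Assumptions~\ref{as:licq} and~\ref{as:feas}, $S_\alpha$ is defined
  and continuous on an open set containing $\Fc\times\Wc$.
\end{lemma}
\begin{proof}
  Let $U$ be the set of pairs $(x,w)$ for which $K(x,w)$ has a strict
  point. We first show that $A$ is onto and that every
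  $(x,w)\in\Fc\times\Wc$ lies in $U$. If $N\geq2$, varying $(y_i,z_i)$
  produces any small change in the right-hand sides of the constraints of
  agent $i$, and these remain consistent by Assumption~\ref{as:feas}.
  Changing the equalities shows that $A_i$ is onto, and tightening the
  inequalities gives a strict point for agent~$i$. If $N=1$, then $L=0$,
  $A$ is onto by Assumption~\ref{as:licq}, and a small positive multiple
  of the vector in~\eqref{eq:d} is strict.

  Now let $(x^j,w^j)\to(x,w)\in U$, and let $\xi$ be any strict point of
  $K(x,w)$. Since $A$ is onto, there are $\xi^j\to\xi$ satisfying the
  equalities of $K(x^j,w^j)$, and these are strict points for large $j$.
  Thus $U$ is open and, for large $j$,
  \[
    \norm{S_\alpha(x^j,w^j)+\nabla f(x^j)}\leq\norm{\xi^j+\nabla f(x^j)} .
  \]
  So $S_\alpha(x^j,w^j)$ is bounded, and each limit point $s$ lies in
  $K(x,w)$ and satisfies $\norm{s+\nabla f(x)}\leq\norm{\xi+\nabla f(x)}$.
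  By convexity, strict points are dense in $K(x,w)$. Hence
  $s=S_\alpha(x,w)$.
\end{proof}

\section{Invariance and Convergence Analysis}\label{sec:analysis}

We now study~\eqref{eq:sgf} driven by a solution of~\eqref{eq:sp}
from~$\Qc$. All statements hold for every maximal solution, so uniqueness
plays no role. We begin with invariance, which comes from the same
cancellation as in~\cite{MC}.

\begin{lemma}[Existence and invariance]\label{lem:anytime}
  Under Assumptions~\ref{as:licq} and~\ref{as:feas}, \eqref{eq:sgf} has a
  solution from every $x(0)\in\Fc$. Every maximal solution from $\Fc$
  stays in $\Fc$ and, if bounded, is defined for all $t\geq0$.
\end{lemma}
\begin{proof}
  Summing the constraints in $K(x,w)$ over the agents cancels the
  Laplacian terms and leaves $\frac{d}{dt}g^k(x)\leq-\alpha g^k(x)$ and
  $\frac{d}{dt}h^l(x)=-\alpha h^l(x)$. This gives invariance. By
  Lemma~\ref{lem:cont}, the rest follows from Peano's existence theorem
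  and the continuation of solutions that stay in a compact set.
\end{proof}

Next we introduce the Lyapunov function. Writing
$\ws=(y^{*,\epsilon},z^{*,\epsilon})$, let
\begin{align*}
  P(x)&=\lambda^{*T}(G(x)+Ly^{*,\epsilon})+\mu^{*T}(H(x)+Lz^{*,\epsilon}),\\
  \Delta(x)&=f(x)-f(\xs)+P(x),\\
  V(x)&=\Delta(x)+\frac\alpha2\norm{x-\xs}^2 .
\end{align*}
By complementary slackness, $\Delta(x)=\Lc((x,\ws),\nu^*)-\Lc(u^*,\nu^*)$,
which is nonnegative by~\eqref{eq:saddle}. In particular,
$V(x)\geq\frac\alpha2\norm{x-\xs}^2$.

\begin{lemma}[Decay at the optimal mismatch]\label{lem:decay}
  Let $c=\min\{\alpha,m\}$. For every $x$, the vector $S_\alpha(x,\ws)$ is
  defined and $\nabla V(x)^TS_\alpha(x,\ws)\leq-cV(x)$.
\end{lemma}
\begin{proof}
  Convexity gives $G(x)+G'(x)(\bar x-x)\leq G(\bar x)$, and $H$ is affine.
  Hence
  \begin{equation}\label{eq:test}
    \alpha(\bar x-x)\in K(x,w)
    \qquad\text{whenever $(\bar x,w)$ is feasible for~\eqref{eq:reg}}.
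  \end{equation}
  Put $e=x-\xs$. Then $-\alpha e\in K(x,\ws)$, so $s=S_\alpha(x,\ws)$ is
  defined, and~\eqref{eq:proj} gives $(s+\nabla f(x))^T(s+\alpha e)\leq0$.
  Dropping the term $\norm{s}^2$ and using strong convexity, we get
  \[
    (\nabla f(x)+\alpha e)^Ts\leq-\alpha\nabla f(x)^Te
    \leq-\alpha\Big(f(x)-f(\xs)+\frac m2\norm{e}^2\Big).
  \]
  Weighting the constraints of $K(x,\ws)$ by $\lambda^*$ and $\mu^*$ gives
  $\nabla P(x)^Ts\leq-\alpha P(x)$. The sum of the two inequalities is
  $\nabla V(x)^Ts\leq-\alpha\Delta(x)-\frac{\alpha m}2\norm{e}^2\leq-cV(x)$.
\end{proof}

We are ready to prove~\cite[Theorem~5.3]{MC}. The last assertion of
part~(i) is an addition to it.

\begin{theorem}[Convergence of SP-SGF]\label{thm:main}
  Let Assumptions~\ref{as:licq} and~\ref{as:feas} hold, and consider the
  maximal solutions of~\eqref{eq:sp},~\eqref{eq:sgf} that start in
  $\Qc\times\Fc$.
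  \begin{enumerate}
  \item For every $\delta>0$ and compact set $\Omega$, there are
    $\tau_{\delta,\Omega}>0$ and $T_{\delta,\Omega}$ with the following
    property. If $\tau<\tau_{\delta,\Omega}$, every solution with
    $x(0)\in\Omega$ is defined for all $t\geq0$ and satisfies
    $\norm{x(t)-\xs}<\delta$ for all $t\geq T_{\delta,\Omega}$. In
    addition, $x(t)\to\xs$.
  \item If $\Fc$ is bounded, then for every $\tau>0$, every solution is
    defined for all $t\geq0$ and $x(t)\to\xs$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  In case~(ii), set $\Omega=\Fc$. Choose $R>0$ with $V\leq R$ on $\Omega$,
  and consider the compact set $D=\{x\in\Fc:V(x)\leq R+1\}$. By
  Lemma~\ref{lem:cont}, the function
  \[
    \Phi(x,w)=\nabla V(x)^TS_\alpha(x,w)+cV(x)
  \]
  is continuous on $D\times\Wc$. Let $\eta>0$. On the compact subset where
  $\Phi\geq c\eta$, we have $w\neq\ws$ by Lemma~\ref{lem:decay}, so
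  $\Phi/\norm{w-\ws}^2$ is bounded there by some $C_\eta>0$. Thus
  $\Phi\leq c\eta+C_\eta\norm{w-\ws}^2$ on all of $D\times\Wc$, and
  $C_\eta$ depends on neither $\tau$ nor the solution. Since
  $\frac{d}{dt}V(x)=-cV(x)+\Phi(x,w)$, it follows that
  \begin{equation}\label{eq:main}
    V(x(t))\leq Re^{-ct}+\eta
    +C_\eta\int_0^te^{-c(t-\sigma)}\norm{w(\sigma)-\ws}^2\,d\sigma
  \end{equation}
  for as long as $x$ remains in $D$.

  Suppose that a solution never leaves $D$. By Lemma~\ref{lem:anytime}, it
  is defined for all $t\geq0$. The integral in~\eqref{eq:main} tends to
  zero by Lemma~\ref{lem:energy} and dominated convergence. Hence
  $\limsup_{t\to\infty}V(x(t))\leq\eta$ for every $\eta>0$, so
  $x(t)\to\xs$. This proves~(ii), where $D=\Fc$.

  For~(i), take $\eta=\frac13\min\{1,\alpha\delta^2/2\}$ and
  $\tau_{\delta,\Omega}=\eta/(BC_\eta)$. If $\tau<\tau_{\delta,\Omega}$,
  then~\eqref{eq:main} and Lemma~\ref{lem:energy} give
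  \[
    V(x(t))<Re^{-ct}+2\eta<R+1
  \]
  for as long as $x$ remains in $D$. So $V(x(t))$ never reaches $R+1$, and
  the solution stays in $D$ and converges. Finally, choose
  $T_{\delta,\Omega}\geq0$ with $Re^{-cT_{\delta,\Omega}}\leq\eta$. For
  $t\geq T_{\delta,\Omega}$, we obtain
  $\frac\alpha2\norm{x(t)-\xs}^2\leq V(x(t))<3\eta\leq\frac\alpha2\delta^2$.
\end{proof}

\begin{remark}[Role of $\Omega$]
  The condition $x(0)\in\Omega$ appears in the proof
  of~\cite[Theorem~5.3]{MC} but is left implicit in its statement. A
  uniform time requires it: for $f(x)=\frac12\norm{x}^2$ and no
  constraints, $x(t)=e^{-t}x(0)$.
\end{remark}

We close with the example announced in Remark~\ref{rem:feas}. It is not
used in the proof above.

\begin{example}[Feasibility on $\Wc$ alone is not enough]\label{ex:margin}
  Let $r=(a_+^2+b^2)^{1/2}$ and $\gamma(a,b)=(r-b)^2$. This function is
  convex, being the square of a nonnegative convex function. Its gradient
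  is $2(r-b)(a_+,b-r)/r$, and zero where $r=0$. As a function of
  $(a_+,b)$, this expression is homogeneous of degree one and smooth away
  from the origin, so $\nabla\gamma$ is Lipschitz. Take two agents with
  states $x_i=(a_i,b_i)$, no equalities, $\epsilon=8$, $\alpha=10$, and
  \[
    f_i=\tfrac{11}8\norm{x_i}^2+2a_i,\qquad g_i^1=-a_i,\qquad
    g_1^2=\gamma(x_1),\quad g_2^2=-40,\qquad g_i^3=\norm{x_i}^2-4 .
  \]
  The set $\Fc$ is bounded. Since $f\geq0$ on $\Fc$ and the origin is
  feasible for~\eqref{eq:reg}, we have $\xs=0$. To check
  Assumption~\ref{as:licq}, note that $g^2$ and $g^3$ never vanish
  together, because $\gamma(x_1)\leq4\norm{x}^2$. Where $g^2=0$, we have
  $\partial_{b_1}g^2\neq0=\partial_{b_1}g^1$. Where $g^3=0$, its gradient
  is nonzero, and it is orthogonal to $\nabla g^1$ if also $g^1=0$.

  With $\rho=e^{-2t/\tau}$, substitution shows that
  \begin{gather*}
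    v_1=-v_2=(-2\rho,0),\qquad y_1=-y_2=\tfrac12(\rho,-\rho^4,0),\\
    \lambda_1=(2-\tfrac32\rho,0,0),\qquad\lambda_2=(2+\tfrac32\rho,0,0)
  \end{gather*}
  solves~\eqref{eq:sp}. Let $\Qc$ consist of its initial point, so that
  $\Wc$ is parametrized by $\rho\in[0,1]$. Since
  $\gamma(\rho,1)\leq\rho^4$, \eqref{eq:test} applies with
  $\bar x_1=(\rho,1)$ and $\bar x_2=0$. Thus $K(x,w)\neq\emptyset$ for all
  $x$ and all $w\in\Wc$. Now take $\tau=1$, $x_1(0)=(1,1)$ and $x_2(0)=0$.
  Any solution of~\eqref{eq:sgf} obeys
  \[
    \dot a_1\geq10(\rho-a_1),\qquad
    \tfrac{d}{dt}\gamma(x_1)\leq10(\rho^4-\gamma(x_1)),
  \]
  and comparison gives $a_1\geq\rho$ and $\gamma(x_1)\leq5\rho^4$. From
  $a_+^4=(r+b)^2\gamma$, we deduce
  $\rho^4\leq20\rho^4\norm{x_1}^2$. Hence $\norm{x_1(t)}^2\geq1/20$ at all
  times, and part~(ii) fails.

  For part~(i), delete the third constraint and replace the entry
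  $-\rho^4$ in $y_1=-y_2$ by $0$. The formulas still solve~\eqref{eq:sp}.
  The set $K(x,w)$ is still nonempty for all $x$ and all $w\in\Wc$, since
  $\partial_b\gamma<0$ where $\gamma>0$ and $\nabla\gamma=0$ elsewhere.
  From $x(0)=0$, the second constraint forces $\gamma(x_1)\equiv0$, and so
  $a_1\leq0$. The first then forces $\dot a_1\geq10\rho>0$, a
  contradiction. Thus there is no $\tau$ for which a solution from this
  point exists.
\end{example}

\section{Conclusions}

We have obtained both convergence guarantees for SP-SGF from an integral
bound on the mismatch error and one Lyapunov inequality. The timescale
separation serves only to keep the state in a compact set and to make the
settling time uniform. We have also shown that the quadratic programs must
be feasible with a margin for the guarantees to hold in general. Since
$C_\eta$ comes from compactness, the threshold on $\tau$ is not explicit,
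and bounding it in terms of the problem data and the graph is a natural
next step.

\begin{thebibliography}{99}\small

\bibitem{MC} P.~Mestres and J.~Cort\'es, ``Distributed and anytime
  algorithm for network optimization problems with separable structure,''
  arXiv:2309.03174, 2023.

\bibitem{Wa} F.~Watbled, ``On singular perturbations for differential
  inclusions on the infinite interval,'' \emph{J. Math. Anal. Appl.},
  vol.~310, pp.~362--378, 2005.

\bibitem{AC} A.~Allibhoy and J.~Cort\'es, ``Control barrier function-based
  design of gradient flows for constrained nonlinear programming,''
  \emph{IEEE Trans. Automat. Control}, vol.~69, pp.~3499--3514, 2024.

\bibitem{CMLC} A.~Cherukuri, E.~Mallada, S.~H. Low, and J.~Cort\'es, ``The
  role of convexity in saddle-point dynamics: Lyapunov function and
  robustness,'' \emph{IEEE Trans. Automat. Control}, vol.~63,
  pp.~2449--2464, 2018.

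\bibitem{TLJD} X.~Tan, C.~Liu, K.~H. Johansson, and D.~V. Dimarogonas, ``A
  continuous-time violation-free multi-agent optimization algorithm and
  its applications to safe distributed control,'' arXiv:2404.07571, 2024.

\bibitem{YP} S.~Z. Yong and T.~Pati, ``Distributed proximal parameterized
  optimization with applications to safe distributed control,''
  arXiv:2612.15790, 2026.

\bibitem{MJ1} M.~Muehlebach and M.~I. Jordan, ``On constraints in
  first-order optimization: A view from non-smooth dynamical systems,''
  arXiv:2107.08225, 2021.

\bibitem{MJ2} M.~Muehlebach and M.~I. Jordan, ``Accelerated first-order
  optimization under nonlinear constraints,'' arXiv:2302.00316, 2023.

\bibitem{ZHM} L.~Zhang, N.~He, and M.~Muehlebach, ``Primal methods for
  variational inequality problems with functional constraints,''
  arXiv:2403.12859, 2024.

\bibitem{An} A.~S. Antipin, ``Minimization of convex functions on convex
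  sets by means of differential equations,'' \emph{Differential
  Equations}, vol.~30, pp.~1365--1375, 1994.

\bibitem{Bo} J.~Bolte, ``Continuous gradient projection method in Hilbert
  spaces,'' \emph{J. Optim. Theory Appl.}, vol.~119, pp.~235--259, 2003.

\bibitem{GM} X.~Gao and S.~Mart\'{\i}nez, ``Accelerated safe gradient
  flow,'' arXiv:2610.02433, 2026.

\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in
  Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{CMC} A.~Cherukuri, E.~Mallada, and J.~Cort\'es, ``Asymptotic
  convergence of constrained primal-dual dynamics,'' \emph{Systems Control
  Lett.}, vol.~87, pp.~10--15, 2016.

\bibitem{MAC} P.~Mestres, A.~Allibhoy, and J.~Cort\'es, ``Regularity
  properties of optimization-based controllers,'' arXiv:2311.13167, 2023.

\bibitem{So} E.~D. Sontag, ``A remark on the converging-input
  converging-state property,'' \emph{IEEE Trans. Automat. Control},
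  vol.~48, pp.~313--314, 2003.

\bibitem{Ro} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton
  University Press, 1970.

\bibitem{NZ} A.~Nagurney and D.~Zhang, \emph{Projected Dynamical Systems
  and Variational Inequalities with Applications}. Kluwer, 1996.

\end{thebibliography}

\end{document}
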